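# On the Boundary of Existence of Laminar Equilibrium in Resource Selection Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A laminar equilibrium is an outcome that no coalition in a given hierarchy can improve upon in the Pareto sense. In resource selection games with strictly increasing costs, it is known to exist with two resources or with identical resources, and to fail in a game with 2001 resources. We show that it may fail with ten resources and always exists with at most six. The cases of seven, eight and nine resources remain open. For two other parameters we determine the boundary exactly. First, a laminar equilibrium always exists with two distinct cost functions, while it may fail with three. Second, every game has an outcome that withstands all deviations by the hierarchy that change the loads of at most five resources, and this is false for six. Finally, when the number of resources is unrestricted, deciding whether a laminar equilibrium exists is coNP-hard.

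## 1 Introduction

Whether a game has a stable outcome depends on which groups of agents can act together. In a resource selection game (RSG), each agent picks one resource and pays a cost that strictly increases with the number of its users. A stable outcome always exists if agents act alone. It need not exist if every group may take a deviation that helps one member and hurts none. Two notions between these extremes are relevant to this paper (for a third, see Hoefer et al. [7]):

- **Partition Equilibrium:** The viable coalitions partition the agents. Feldman and Tennenholtz [5] introduced this notion. Anshelevich et al. [1] proved that every RSG has a partition equilibrium that is also a Nash equilibrium.

- **Laminar Equilibrium:** Any two viable coalitions are disjoint or nested, like the units of an organization. Anshelevich et al. [1] conjectured that existence extends to this case.

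Caskurlu, Ekici and Kizilkaya [2] disproved the conjecture with a game of 14052 agents, 2001 resources and three distinct cost functions. Its viable coalitions are the singletons, the blocks of a partition, and the grand coalition. They also proved that a laminar equilibrium exists with two resources, and with identical resources.

The same authors later studied computation, and showed that deciding existence is intractable for arbitrary coalition structures [3]. They also showed that Nash equilibrium, partition equilibrium and Pareto efficiency are compatible for identical resources with restricted access [4]. To our knowledge, the bounds of [2] for laminar equilibrium have not been improved.

We ask how simple a game without a laminar equilibrium can be. We consider the number of resources, the number of distinct cost functions, and the *width* of a deviation, which is the number of resources whose load it changes. **We obtain the following results:**

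- In Section 3.1, we give a game with 255 agents and ten resources that has no laminar equilibrium, even if only deviations of width at most six are allowed (Theorem 4). A variant with eleven resources uses only three cost functions.

- In Section 3.1, we also show that deciding whether a laminar equilibrium exists is coNP-hard when the number of resources is part of the input (Theorem 6).

- In Section 3.2, we prove that the conjecture of [1] holds in every RSG for deviations of width at most five (Theorem 9). By Theorem 4, five is best possible.

- In Section 3.2, we prove that a laminar equilibrium exists if there are at most two distinct cost functions (Theorem 10). This contains both laminar existence results of [2], and two is best possible. We also prove existence for at most six resources (Theorem 11).

We do not settle the cases of seven, eight and nine resources. **Table 1 compares the earlier bounds with ours.**

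| Parameter | Exists [2] | Exists (here) | May fail (here) | May fail [2] |
|---|---|---|---|---|
| Resources | $\le 2$ | $\le 6$ | $\ge 10$ | $2001$ |
| Distinct cost functions | $1$ | $\le 2$ | $3$ | $3$ |
| Allowed width | not studied | $\le 5$ | $\ge 6$ | $16^{*}$ |

*Table 1: Bounds for laminar equilibrium. The starred entry is the largest width used in the proof in [2].*

## 2 The Equilibrium Notions

An RSG consists of agents $N=\{1,\dots,n\}$, a set $M$ of $m$ resources, and strictly increasing cost functions $f_i$, $i\in M$, with $f_i(0)=0$. An *allocation* $a$ assigns each agent to one resource. We write $a_i$ for the set of agents on $i$ and call $|a_i|$ the *load* of $i$. Each agent in $a_i$ pays $f_i(|a_i|)$. In computational statements, cost functions are given as tables.

A *coalition* is a non-empty set of agents, and a *deviation* by it reassigns some of its members. A deviation is *profitable* if no member pays more and some member pays less. Its *width* is the number of resources whose load changes. A family $C$ of coalitions is *laminar* if any two of its members are disjoint or nested.

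- **Stability:** An allocation is *$C$-stable* if no coalition in $C$ has a profitable deviation. It is a *Nash equilibrium* if no singleton has one, and *Pareto efficient* if $N$ has none.

- **Partition and Laminar Equilibrium:** These are the $C$-stable allocations when $C$ is, respectively, a partition of $N$ or a laminar family.

- **Stability up to a Width:** An allocation is *$C$-stable up to width $w$* if no coalition in $C$ has a profitable deviation of width at most $w$.

## 3 Laminar Equilibrium in Resource Selection Games

We use the framework of [1, 2]. Let $\alpha=\min_a\max_i f_i(|a_i|)$. The *quota* $q_i$ is the largest load at which resource $i$ costs at most $\alpha$. Resource $i$ is of *type 1* if $f_i(q_i)=\alpha$, and of *type 2* otherwise. Let $T_1$ and $T_2$ be the corresponding sets. The *beta value* of $i\in T_1$ is $\beta_i=f_i(q_i-1)$.

**Theorem 1 (due to Anshelevich et al. [1]; see [2, Theorem 3]).** *Every RSG has a Nash equilibrium. The Nash equilibria are exactly the allocations in which every $i\in T_2$ has load $q_i$, every $i\in T_1$ has load $q_i-1$ or $q_i$, and some $i\in T_1$ has load $q_i$.*

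At a Nash equilibrium, a type 1 resource is *high* if its load is $q_i$, and *low* otherwise. Unlike [2], we do not call type 2 resources high. Every Nash equilibrium has the same number of high resources, namely
$$h=n-\sum_{i\in T_1}(q_i-1)-\sum_{i\in T_2}q_i,\qquad 1\le h\le |T_1|.$$
When the allocation $a$ and the coalition $c$ are clear, we write $k_i=|a_i\cap c|$ and $k(S)=\sum_{i\in S}k_i$.

Section 3.1 contains the negative results, and Section 3.2 the positive ones.

### 3.1 Non-Existence Results for Laminar Equilibrium

The following necessary conditions appear for two resources in [2, Appendix B].

**Lemma 2.** *At a Nash equilibrium, let $i$ be high and $\ell$ low. Suppose that coalition $c$ has $k_i\ge2$ and has no profitable deviation of width two. Then $k_\ell\ge1$. Moreover, $k_\ell\ge k_i-1$ if $\beta_\ell=\beta_i$, and $k_\ell\ge k_i$ if $\beta_\ell>\beta_i$.*

*Proof.* If a condition fails, then $k_i\ge k_\ell+1$. Move $k_\ell+1$ members from $i$ to $\ell$, and move the $k_\ell$ members on $\ell$ to $i$. The first group still pays $\alpha$. The second group is empty or pays $\beta_i\le\beta_\ell$. If $k_\ell=0$ or $\beta_\ell=\beta_i$, some member stays on $i$ and gains. Otherwise the second group gains. ∎

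Our games reuse an idea from [2]: the grand coalition prevents certain resources from being high, and a pigeonhole argument on the blocks of a partition rules out the others. We save resources by having only two high ones, and by adding a resource $u$ that is ruled out by a weighted count.

**Example 3.** We define two games. Each has one resource $x$, several identical $y$-resources, and three identical $z$-resources. Game I also has a resource $u$. The agents are split into $K$ *blocks* of equal size. The costs below apply to loads $t\ge1$.

| | Game I | Game II |
|---|---|---|
| Agents | $255$, in $K=17$ blocks of $15$ | $221$, in $K=13$ blocks of $17$ |
| Resources | $10$, with five $y$-resources | $11$, with seven $y$-resources |
| $f_x(t)$ and $q_x$ | $4t$ and $53$ | $4t$ and $41$ |
| $f_y(t)$ and $q_y$ | $5t+77$ and $27$ | $5t+59$ and $21$ |
| $f_u(t)$ and $q_u$ | $6t+86$ and $21$ | absent |
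| $f_z(t)$ and $q_z$ | $7t+86$ and $18$ | $7t+66$ and $14$ |
| $\alpha$ | $212$ | $164$ |

In both games, every resource costs the listed $\alpha$ at its listed quota, and $\sum_i(q_i-1)=n-2$. Hence $\alpha$ and the quotas are as listed, all resources are of type 1, and $h=2$. Also,
$$q_x=3K+2,\qquad 2q_y=3K+3,\qquad q_z=K+1.$$
The beta values of $x,y,u,z$ are $\alpha-4$, $\alpha-5$, $\alpha-6$, $\alpha-7$, and $f_x(3K)=\alpha-8$. ◇

**Theorem 4.** *For every $m\ge10$, there are an RSG with $m$ resources and a laminar family $C$ such that no allocation is $C$-stable up to width six. There is also such an RSG with eleven resources and three distinct cost functions. In particular, these games have no laminar equilibrium.*

*Proof.* In either game of Example 3, let $C$ consist of the singletons, the blocks, and $N$. Suppose that $a$ is $C$-stable up to width six. Then $a$ is a Nash equilibrium, so exactly two resources are high. We exclude every pair in four steps.

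**(1)** *No $z$-resource is high.*

A high $z$-resource holds $K+1$ agents, so some block has two members on it. By Lemma 2, this block has a member on every low $z$-resource and two members on every other low resource.

If the second high resource is not a $z$-resource, the block has at least $2+2+2(m-4)=2m-4$ members. Otherwise it has at least $2+1+2(m-3)=2m-3$. But in both games a block has $2m-5$ members.

**(2)** *Resource $x$ is low.*

Suppose that $x$ is high, and take two $z$-resources. Move their $2K$ agents to $x$, and move $K+1$ agents from $x$ to each of them. The agents who leave $x$ still pay $\alpha$. The load of $x$ becomes $3K$, so everyone now on $x$ pays $\alpha-8$ and gains. This is a profitable deviation of width three for $N$.

**(3)** *The high resources are not both $y$-resources.*

Suppose that they are. Let $N$ make the following moves simultaneously:

- The $3K+3$ agents on the two high resources move to the $z$-resources, $K+1$ to each. They still pay $\alpha$.
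- The $3K$ agents on the $z$-resources move to $x$. They pay $\alpha-8$ instead of $\alpha-7$.
- The $3K+1$ agents on $x$ move to the two vacated $y$-resources, $q_y-1$ to each. They pay $\alpha-5$ instead of $\alpha-4$.

This deviation is profitable and has width six. The proof for Game II is complete.

**(4)** *In Game I, the high resources are not $u$ and a $y$-resource.*

Suppose that $u$ and $y$ are high, and apply Lemma 2 to any block. If $k_y\ge3$, the block has at least three members on $x$, two on each of the four low $y$-resources, and one on each $z$-resource. This requires $3+3+8+3=17>15$ members. So $k_y\le2$.

If $k_u\ge2$, the block has at least two members on each of $u$, $x$ and the four low $y$-resources, and one on each $z$-resource. This accounts for all 15 members, so $k_u=2$ and $k_y=0$.

Thus every block satisfies $k_y+2k_u\le4$. Summing over the 17 blocks gives $69=q_y+2q_u\le68$, a contradiction.

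For $m>10$, add to Game I resources that cost more than $\alpha$ at load one. They are empty at every Nash equilibrium, so the argument is unaffected. ∎

The form of $C$ gives the following strengthening of [2, Corollary 9].

**Corollary 5.** *In an RSG with ten resources and a given partition of the agents, it may be that no allocation is simultaneously a Nash equilibrium, a partition equilibrium, and Pareto efficient.*

The same obstruction can encode a hard problem. The proof is in Appendix A.

**Theorem 6.** *Given an RSG and a laminar family $C$, it is coNP-hard to decide whether a $C$-stable allocation exists. This holds even if $C$ consists of the singletons, three blocks of equal size that partition $N$, and $N$ itself.*

### 3.2 Existence Results for Laminar Equilibrium

We first give a condition under which all profitable deviations of a coalition are wide. We then construct an allocation that meets this condition for a whole laminar family.

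Consider a profitable deviation by $c$ at a Nash equilibrium. No load can rise above its quota, since a member of $c$ would then pay more than $\alpha$. We divide the resources whose load changes into three sets:

- $A$ contains those whose load rises. Each is low, and its load rises by one.
- $B$ contains the high resources whose load falls.
- $E$ contains the other resources whose load falls.

If $d_i\ge1$ is the fall in the load of $i\in B\cup E$, then
$$|A|=\sum_{i\in B\cup E}d_i. \tag{3.1}$$

For $t<\alpha$, let $\Delta(t)$ be the change in the number of members of $c$ who pay at most $t$. Since the deviation is profitable, $\Delta(t)\ge0$ for all $t<\alpha$, with strict inequality for some $t$.

A resource $\ell\in A$ contributes $-k_\ell$ to $\Delta(t)$ if $\beta_\ell\le t$. A resource $i\in B\cup E$ contributes $k_i-d_i$ if its new cost is at most $t$, and a further $-k_i$ if its old cost is at most $t$. There are no other contributions. Taking $t$ close to $\alpha$ and using (3.1), we get
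$$k(B)\ge\sum_{\ell\in A}(k_\ell+1). \tag{3.2}$$

Call $c$ *orderly* at a Nash equilibrium if, for every high $i$ with $k_i\ge2$ and every low $\ell$,
$$k_i\le\begin{cases}k_\ell&\text{if }\beta_i<\beta_\ell,\\ k_\ell+1&\text{if }\beta_i=\beta_\ell,\\ 2k_\ell+1&\text{if }\beta_i>\beta_\ell.\end{cases}$$
An orderly coalition satisfies, for *every* high $i$ and low $\ell$,
$$k_i\le2k_\ell+1,\qquad\text{and}\qquad k_i\le k_\ell+1\ \text{ if }\beta_i\le\beta_\ell. \tag{3.3}$$
In particular, $k_i<(k_\ell+1)+(k_{\ell'}+1)$ for any low $\ell$ and $\ell'$.

**Lemma 7.** *Suppose that an orderly coalition has a profitable deviation. Then:*

- *(a) We have $k_\ell\ge1$ for every low $\ell$, and $2\le|B|<|A|<2|B|$.*
- *(b) Some $i\in B$ and $\ell\in A$ satisfy $k_i\ge k_\ell+2$, and hence $\beta_i>\beta_\ell$.*
- *(c) If $|A|=3$, then $|B|=2$, and $E=\{e\}$ with $k_e\ge k(A)+1$. In this case every beta value in $A$ is smaller than both beta values in $B$, and smaller than the old cost of $e$.*

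*In particular, the width is at least six, and it equals six only if $|A|=3$.*

*Proof.* The argument has four parts.

**(1)** *Every low $\ell$ has $k_\ell\ge1$.*

Suppose that $k_i\le1$ for all $i\in B$. Then (3.2) gives $|B|\ge|A|$, so $E=\emptyset$ by (3.1). Also $k_i-d_i=0$ for $i\in B$. Thus $\Delta$ is never positive, a contradiction. So some $i\in B$ has $k_i\ge2$, and the claim follows from (3.3).

**(2)** *We have $|A|>|B|$.*

Otherwise (3.1) gives $|A|=|B|$, $E=\emptyset$, and $d_i=1$ for all $i\in B$. Hence
$$\Delta(t)=\sum_{i\in B:\ \beta_i\le t}(k_i-1)-\sum_{\ell\in A:\ \beta_\ell\le t}k_\ell.$$
List $B$ as $i_1,i_2,\dots$ and $A$ as $\ell_1,\ell_2,\dots$, both by non-decreasing beta value. If $r$ is the first index with $\beta_{i_r}>\beta_{\ell_r}$, then applying (3.3) to the earlier pairs gives $\Delta(\beta_{\ell_r})\le-k_{\ell_r}<0$.

So $\beta_{i_r}\le\beta_{\ell_r}$ for all $r$. By orderliness and part (1), $k_{i_r}\le k_{\ell_r}+1$, and equality requires equal beta values. Inequality (3.2) forces equality for every $r$. Then $\Delta$ is identically zero, a contradiction.

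**(3)** *Statements (a) and (b) hold.*

If $|A|\ge2|B|$, match the resources of $B$ with disjoint pairs from $A$. Then (3.3) contradicts (3.2). So $|B|<|A|<2|B|$, which implies $|B|\ge2$. If (b) failed, we would have $k(B)\le|B|\min_{\ell\in A}(k_\ell+1)$, again contradicting (3.2).

**(4)** *Statement (c) holds.*

Let $|A|=3$, so that $|B|=2$. If $\beta_i\le\beta_\ell$ for some $i\in B$ and $\ell\in A$, match $i$ with $\ell$, and match the other resource of $B$ with the remaining pair. Then (3.3) contradicts (3.2). So $t=\max_{\ell\in A}\beta_\ell$ is smaller than both beta values in $B$.

By (3.1), there are two possibilities. In the first, $E=\emptyset$, one $i\in B$ has $d_i=2$, and the load of the other falls by one. Then $\Delta(t)\le k_i-2-k(A)<0$ by (3.3), which is impossible.

In the second, $E=\{e\}$ and all three loads fall by one. Then $B$ contributes nothing to $\Delta(t)$, so $e$ must contribute at least $k(A)>0$. Hence the old cost of $e$ exceeds $t$, and $k_e-1\ge k(A)$.

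Finally, $|A|=3$ gives width six, while $|A|\ge4$ gives $|B|\ge3$ and width at least seven. ∎

Now let $C$ be laminar. By enlarging $C$, we may assume that it contains $N$ and all singletons. The *children* of a coalition are its maximal proper subsets in $C$. Number the agents so that every coalition in $C$ is an interval whose children appear in non-increasing order of size. This numbering has the following property:

**(P)** *If $c\subset c^*$ are in $C$ and $c$ begins $p\ge1$ positions after $c^*$ begins, then $|c|\le p$.*

To see this, take the smallest coalition in $C$ that contains $c$ and begins before $c$. It is contained in $c^*$. Its child containing $c$ begins where $c$ does. Its first child is at least as large, and lies within the $p$ preceding positions.

For identical resources, Caskurlu et al. [2] assign agents along a line in round-robin fashion. Our algorithm also does so, but it re-sorts the resources whenever a large coalition begins.

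The algorithm keeps a queue $Q$. A *visit* removes the first resource $i$ from $Q$. If this is the $q_i$-th visit to $i$, then $i$ *closes*. Otherwise $i$ returns to the back of $Q$. The *next agent* is the unassigned agent with the smallest number.

**Algorithm 1.**

1. Put all type 1 resources in $Q$.
2. Repeat the following. Stop as soon as $h$ resources have closed, even in the middle of a pass.
   - (a) If the next agent is the first member of a coalition in $C$ with more than $|Q|$ members, sort $Q$ by non-increasing beta value, keeping the current order among ties. Then make an *opening pass*, which visits each resource in $Q$ once. In this pass, a visit that closes its resource assigns nobody. Every other visit assigns the next agent to the visited resource.
   - (b) Otherwise, make one visit and assign the next agent to the visited resource.
3. Assign the *leftover* agents so that closed resources and type 2 resources have load $q_i$, and all other resources have load $q_i-1$.

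**Lemma 8.** *Algorithm 1 returns a Nash equilibrium at which every $c\in C$ is orderly.*

*Proof.* Before the $h$-th closure, at most $\sum_{i\in T_1}(q_i-1)+h-1<n$ visits are made, so a next agent always exists. The target loads in Step 3 sum to $n$, and none has been exceeded. By Theorem 1, the output is a Nash equilibrium whose high resources are the closed ones. A high resource receives one leftover agent if it closed in an opening pass, and none otherwise.

Call $c\in C$ *anchored* if an opening pass begins when the next agent is the first member of $c$.

**(1)** *If $c$ is not anchored, then $k_i\le1$ for every high $i$.*

This is clear if all members of $c$ are leftover. Otherwise, consider the following invariant: if $r$ members of $c$ are unassigned, then $Q$ begins with $r$ resources that hold no member of $c$.

If the first member of $c$ is assigned in Step 2(b), then $|c|\le|Q|$, and the invariant holds just before that visit. Suppose instead that it is assigned in an opening pass, after $p\ge1$ other agents of that pass. Then $c$ lies inside the coalition that triggered the pass, so $|c|\le p$ by (P). If the pass is completed, the resources that received those $p$ agents are at the front of $Q$, and the invariant holds at that time.

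A coalition that begins at a later member of $c$ is contained in $c$. By the invariant, it is too small to trigger Step 2(a). Step 2(b) preserves the invariant. So no new opening pass begins until $c$ is exhausted.

Hence Step 2 places members of $c$ on distinct resources. If $c$ also has leftover members, none of these resources closed in an opening pass, so the high ones among them receive no leftover agent. This proves the claim.

**(2)** *If $c$ is anchored, then it is orderly.*

The *window* of $c$ is the sequence of visits that starts with the opening pass at its first member. It ends when the last member of $c$ is assigned or Step 2 stops, whichever comes first. Let $v_i$ be the number of visits to $i$ in the window.

Every low $\ell$ has $k_\ell\ge v_\ell$. A resource $i$ that receives no leftover member of $c$ has $k_i\le v_i$. The bound $k_i\le v_i$ also holds for every high $i$ with $k_i\ge2$. Indeed, if such an $i$ receives a leftover member, then $i$ is visited in the window and the window lasts until Step 2 stops. So the window includes the closing visit to $i$, which assigned nobody.

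It remains to compare $v_i$ with $v_\ell$ for $i\in T_1$ and low $\ell$. Note that $\ell$ never closes. The sorts divide the visits into *segments*. Within a segment, the resources that have not closed are visited cyclically in sorted order.

- If $\beta_i<\beta_\ell$, then $\ell$ comes before $i$ in every segment. So $v_i\le v_\ell$.
- If $\beta_i=\beta_\ell$, sorting never changes their relative order. So $\ell$ is visited between any two visits to $i$, and $v_i\le v_\ell+1$.
- In any initial part of a segment, $i$ receives at most one more visit than $\ell$. Every segment of the window except the last contains a full opening pass, and hence a visit to $\ell$. So, whatever the beta values,
$$v_i\le2v_\ell+1. \tag{3.4}$$

Thus $c$ is orderly. ∎

**Theorem 9.** *For every RSG and every laminar family $C$, one can compute in polynomial time a Nash equilibrium that is $C$-stable up to width five. At this allocation, no coalition in $C$ has a profitable deviation, of any width, that leads to a Nash equilibrium.*

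*Proof.* Algorithm 1 runs in polynomial time, and Lemmas 7 and 8 give the first claim. A deviation that leads to a Nash equilibrium preserves the number of high resources. It therefore has $|A|=|B|$, which Lemma 7 excludes. ∎

In two settings we can exclude profitable deviations of every width. The proofs are in Appendices B and C.

**Theorem 10.** *In an RSG with at most two distinct cost functions, Algorithm 1 returns a $C$-stable allocation for every laminar family $C$. That is, two kinds of resources always admit a laminar equilibrium, however many copies of each there are.*

**Theorem 11.** *In an RSG with at most six resources, a $C$-stable allocation exists for every laminar family $C$.*

## Appendix A

*Proof of Theorem 6.* An instance of 3-Partition consists of integers $w_1,\dots,w_{3s}$, each strictly between $W/4$ and $W/2$, with sum $sW$. The question is whether they can be split into $s$ groups of sum $W$. This problem is NP-complete even when the numbers are written in unary [6]. We construct a game that has a $C$-stable allocation exactly when the answer is no.

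**(1)** *The construction.*

Let
$$D=Ws(s+1)/2,\qquad R=3(s+3)D,\qquad r=sWR,\qquad h=2r/3.$$
The resources are as follows, with $P$ chosen below.

| Resources | Type | Quota | Level |
|---|---|---|---|
| A set $Z_\lambda$ of $WR$ resources, for each $1\le\lambda\le s$ | 1 | $4$ | $3\lambda+1$ at loads up to $3$ |
| A set $Y$ of $P$ resources | 1 | $6$ | $3s+4$ at loads up to $5$ |
| A resource $e_g$, for each $1\le g\le3s$ | 2 | $3Rw_g+D$ | $3\max\{1,\,s+1-\lfloor d/w_g\rfloor\}$ at load $d$ below the quota |
| A resource $x$ | 2 | $10r/3$ | $3s+2$ at loads up to $3r+D$, then $3s+5$ up to the quota |

Let $Z=\bigcup_\lambda Z_\lambda$, and let $n$ be the sum of the quotas minus $P+r-h$. Then $n=5P+n_0$, where $n_0>0$ does not depend on $P$. Choose the least $P\ge n_0+6h$ for which $3$ divides $n$. Then $n/3\le2(P-h)$.

At a load $t\ge1$ covered by the table, a resource costs its level plus $t/(3n)$. Resources in $Y\cup Z$ cost $3s+6$ at their quotas. Above its quota, every resource costs $3s+6+t$. These functions are strictly increasing, $\alpha=3s+6$, and the types, the quotas and $h$ are as stated.

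Let $C$ consist of the singletons, $N$, and three disjoint blocks of size $n/3$. The instance has polynomial size.

**(2)** *At a $C$-stable allocation, all high resources lie in $Y$.*

A high resource in $Z$ holds two members of some block. By Lemma 2, this block also has two members on each of at least $P-h$ low resources in $Y$. Its size then exceeds $n/3$.

**(3)** *If the answer is yes, no allocation is $C$-stable.*

Take a Nash equilibrium whose high resources lie in $Y$, and number the groups $1,\dots,s$. For $g$ in group $\lambda$, lower the load of $e_g$ by $(s+1-\lambda)w_g$, which brings it to level $3\lambda$. These reductions sum to $D$. So the new loads in each group sum to at least $3RW$. Reassign the agents as follows:

- The $3RW$ agents on $Z_\lambda$ move to the resources of group $\lambda$.
- This displaces $3r+D$ agents from the resources $e_g$. They move to $x$.
- The $10r/3=5h$ agents on $x$ move to the high resources, five to each.
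- The $6h=4r$ agents on the high resources move to $Z$, four to each.

The last group still pays $\alpha$, every other agent who moves reaches a lower level, and nobody who stays pays more. So $N$ has a profitable deviation.

**(4)** *If the answer is no, some allocation is $C$-stable.*

Choose a Nash equilibrium whose high resources lie in $Y$, and at which each block has two members on every high resource and at least one on every low resource. This is possible because $2h+(P-h)+r\le n/3$. Each block is orderly, and by Lemma 7(b) it has no profitable deviation.

The coalition $N$ is also orderly. Suppose that it has a profitable deviation. By (3.2), $6|B|\ge6|A\cap Y|+4|A\cap Z|$. Together with Lemma 7(a), this gives
$$0<|A|-|B|\le|A\cap Z|/3\le r/3.$$
By (3.1), the loads of $x$ and the $e_g$ fall by at most $|A|-|B|$ in total.

The set $A\cap Z$ contributes negatively to $\Delta(3s+7/2)$, and only $x$ can contribute positively. So the load of $x$ falls by at least $r/3-D$. It follows that $|A\cap Z|\ge r-3D$, and that the loads of the $e_g$ fall by at most $D$ in total.

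Let $3\lambda_g$ be the new level of $e_g$, and let $W_\lambda=\sum_{g:\lambda_g\le\lambda}w_g$. Then
$$\sum_{\lambda=1}^sW_\lambda=\sum_g(s+1-\lambda_g)w_g\le D=\sum_{\lambda=1}^s\lambda W.$$
For $1\le\lambda\le s$, the inequality $\Delta(3\lambda+3/2)\ge0$ gives
$$3RW_\lambda+3sD\ge3(\lambda WR-3D).$$
Since $R>(s+3)D$ and $W_\lambda$ is an integer, $W_\lambda\ge\lambda W$. Therefore $W_\lambda=\lambda W$ for all $\lambda$. The sets $\{g:\lambda_g=\lambda\}$ then solve the 3-Partition instance, a contradiction. ∎

## Appendix B

*Proof of Theorem 10.* Suppose that $c\in C$ has a profitable deviation at the output of Algorithm 1. By Lemma 7(b), some $i\in B$ and $\ell\in A$ have $k_i\ge2$ and $\beta_i>\beta_\ell$. So $c$ is anchored, and every resource is a copy of $i$ or of $\ell$. Let $Y$ be the set of copies of $i$, and $Z$ the set of copies of $\ell$. Put $\mu=\min_{z\in A\cap Z}k_z\ge1$.

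**(1)** *Every $y\in Y$ has $k_y\le2\mu+1$.*

For high $y$, this is (3.3). A low $y\in Y$ was visited between any two of the $q_i$ visits to $i$. It therefore reached load $q_y-1$ in Step 2, and received no leftover agent. So $k_y\le v_y$, and (3.4) gives the claim.

**(2)** *Let $g=|B\cap Y|-|A\cap Y|$ and $g'=|A\cap Z|-|B\cap Z|$. Then $g'<2g$.*

If $g\le0$, match $B\cap Y$ into $A\cap Y$, and match $B\cap Z$ into the rest of $A$. The second bound of (3.3) applies to every pair. Since $|A|>|B|$, this contradicts (3.2).

So $g>0$. Match $A\cap Y$ into $B\cap Y$, and cancel these pairs from (3.2) using (3.3). Each resource in $B\cap Z$ holds at most $\mu+1$ members, so
$$g(2\mu+1)+|B\cap Z|(\mu+1)\ge|A\cap Z|(\mu+1).$$
This gives $g'<2g$.

**(3)** *We have $\Delta(\beta_\ell)<0$.*

Let $w$ be the number of resources in $Y$ whose cost falls to $\beta_\ell$ or below. Each of them lies in $E$, or lies in $B$ and loses at least two units of load. By (3.1), $w\le|A|-|B|=g'-g$. Part (2) then gives $2w<g'$.

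By part (1), each of these $w$ resources contributes at most $2\mu$ to $\Delta(\beta_\ell)$. Each resource in $B\cap Z$ contributes at most $\mu$, each in $A\cap Z$ contributes at most $-\mu$, and no other contribution is positive. Thus $\Delta(\beta_\ell)\le(2w-g')\mu<0$, contradicting profitability. ∎

## Appendix C

*Proof of Theorem 11.* Suppose that the output of Algorithm 1 is not $C$-stable. By Lemma 7, $m=6$, and a profitable deviation splits the resources into $B=\{y,y'\}$, $E=\{x\}$, and a three-element set $A$, which we call $Z$. Hence $h=2$. The beta values in $Z$ are strictly smaller than those of all other type 1 resources. Let $b$ be the load of $x$ in this output.

For $1\le p\le n+1$, let $\mathcal R(p)$ be the run of Algorithm 1, from the same initial queue, with the following changes:

- Resource $x$ never closes. The run *fails* if $x$ ever holds more than $b$ agents.
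- Just before each sort, we *cut* the segment that has just ended if three conditions hold: it began at an agent numbered at least $p$; no resource has closed; and both $y$ and $y'$ were visited after the last visit to $Z$. A cut undoes the later of these two visits, together with the visit to $x$ that may follow it, and restores $Q$ accordingly. The one or two agents concerned are placed on $x$.
- In Step 3, the resources in $Z$ receive the leftover agents with the smallest numbers.

Undone visits are not counted below. As long as a run has not failed and Step 2 has not stopped, fewer than $n$ agents are assigned, so the run is well defined.

The proof of Lemma 8 applies to every run that does not fail. Indeed, a cut leaves the opening pass intact, since that pass ends in $Z$. The remaining visits still follow the queue rule. Finally, a cut moves agents only to $x$, which is not high.

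The run $\mathcal R(n+1)$ makes the same visits as the original run, so it does not fail. Let $p$ be the smallest value for which $\mathcal R(p)$ does not fail. We claim that its output is $C$-stable.

Suppose that $c\in C$ has a profitable deviation there. By Lemma 7(c), its set $A$ consists of the three type 1 resources with the smallest beta values, so $A=Z$. Since $x$ is not high, $B=\{y,y'\}$ and $E=\{x\}$. Therefore
$$k_y+k_{y'}\ge k(Z)+3,\qquad k_x\ge k(Z)+1. \tag{C.1}$$
With (3.3), this gives $k_y,k_{y'}\ge2$. So $c$ is anchored, $k_y\le v_y$, and $k_{y'}\le v_{y'}$. Let $p'$ be the first member of $c$. We show that $p'<p$ and that $\mathcal R(p')$ does not fail, contradicting the choice of $p$.

A segment consists of *rounds*. Each round visits the resources that have not closed once, in sorted order, so it visits $Z$ last. The final round may be incomplete. For a segment or an initial part of one, we write:

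- $r$ for the number of complete rounds;
- $\xi$ for the number of agents placed on $x$, including by a cut;
- $\eta$ for the number of visits to $\{y,y'\}$;
- $\zeta$ for the number of visits to $Z$.

The window of $c$ consists of full segments, each with $r\ge1$, followed by a last part. No resource of $Z$ closes in $\mathcal R(p)$, so $\zeta\ge3r$ throughout this window.

**(1)** *We have $p'<p$.*

Suppose that $p'\ge p$. Consider a full segment of the window that ends before the first closure. If it has an incomplete round that reaches $Z$, then $\eta\le2r+2\le3r+1\le\zeta$. Otherwise the cutting rule ensures that $\eta\le2r+1\le\zeta$.

A full segment containing the first closure has $\eta\le2r+2\le\zeta+1$. Later full segments have $\eta\le r+1\le\zeta$.

The last part has $\eta\le2r+2\le\zeta+2$. If it begins after the first closure, it has $\eta\le r+1\le\zeta+1$. Summing gives $k_y+k_{y'}\le k(Z)+2$ in every case, contradicting (C.1).

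**(2)** *Coalition $c$ contains every agent numbered at least $p'$ who is placed on $Z$.*

We always have $\xi+\eta\le3r+3$. This is at most $2\zeta$ for a full segment, and at most $2\zeta+3$ for the last part. If no leftover member of $c$ were on $x$, we would get $k_x+k_y+k_{y'}\le2k(Z)+3$, contradicting (C.1).

So $c$ contains a leftover agent on $x$. This agent comes after all agents on $Z$. Since $c$ is an interval, the claim follows.

**(3)** *The run $\mathcal R(p')$ does not fail.*

The runs $\mathcal R(p')$ and $\mathcal R(p)$ agree up to the sort at agent $p'$. By part (2), the resources in $Z$ then have exactly $k(Z)$ non-closing visits left in total. By (C.1), $x$ has room for at least $k(Z)+1$ more agents.

Consider any later moment in Step 2 of $\mathcal R(p')$ at which $x$ has just received an agent. At most one resource has closed. We bound $\xi$ in the segments since $p'$, taking the current one up to this moment.

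A cut segment has $r\ge1$ and $\xi\le r+2\le3r\le\zeta$. An uncut one has $\xi\le r+1$ and $\zeta\ge2r$. Thus $\xi\le\zeta$ in every earlier segment, and $\xi\le\zeta+1$ in the current one.

If no resource of $Z$ has closed, the values $\zeta$ sum to at most $k(Z)$. So $x$ has received at most $k(Z)+1$ agents since $p'$.

If a resource of $Z$ has closed, the values $\zeta$ sum to at most $k(Z)+1$. The segment containing that closure is uncut. It has $r\ge1$ even if it is the current segment, because $x$ received an agent after the closure. Its first round visited all three resources of $Z$, so $\zeta\ge2r+1$ and $\xi\le r+1\le\zeta-1$. Again $x$ has received at most $k(Z)+1$ agents since $p'$.

Hence $\mathcal R(p')$ does not fail. Together with part (1), this contradicts the minimality of $p$. ∎
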